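# Generic Homogenization of Political Parties in Wasserstein Gradient Flows with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does competition for votes drive all candidates of a party to the same ideology? Lanzetti, Hajar, and Dörfler model parties as probability distributions following a Wasserstein gradient flow, and prove that it does for two parties supported near an equilibrium. We give a global answer when the flow is regularized by entropy relative to a Gaussian, for any number $n\ge2$ of parties, any dimension, and any voter tolerance. Every solution converges, and for generic initial data its limit is second-order stable. Suppose that the electorate is Gaussian, or log-concave on the line, or almost any exponential tilt of a distribution with exponential moments. Then, at a small noise level $\varepsilon$, every party in such a limit has variance of order $\varepsilon$, and the party means are close to a pure Nash equilibrium of the classical point model. For two parties and a Gaussian electorate we identify the outcome: consensus, or polarization along a principal axis of the electorate. Examples show that neither the noise nor the tilt can be omitted in general.

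## I. Introduction

The parties in the US Congress have moved apart, and each has become more uniform. Models that represent a party by one point can address the first observation but not the second. Lanzetti, Hajar, and Dörfler [1] therefore represent a party by the distribution of its candidates, and predict that this distribution shrinks to a point. Their theorem assumes that both parties are already concentrated near an equilibrium. It leaves open whether competition makes a *heterogeneous* party homogeneous.

The obstacle is that a candidate's payoff can have several local maxima, each of which may hold a faction. We show that a small amount of noise removes this obstacle. An entropy term was suggested in [1] as a way to obtain more heterogeneous parties. It does add a variance of order $\varepsilon$, but under broad conditions it also eliminates all factions.

The mechanism is as follows. Each faction exerts a force on the rival parties. If two factions exert different forces, a transfer of candidates between them displaces the rivals, and the displacement favors the faction that grew. Factions can thus coexist only if they win equally many votes *and* exert equal forces. We show that satisficing voters allow this only for exceptional electorates.

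### A. Related Literature

The satisficing model with point parties is due to Yang et al. [2]. Liu and Lin [3] study distributional parties with entropy on a bounded domain, for any number of parties. They derive a linear stability criterion for a common centrist profile and compute the nonlinear outcomes numerically. The potential used below is Rosenthal's [4]; see [5] for its use in related location games.

The closest idea is due to Kleinberg, Piliouras, and Tardos [6]. They show that, in finite congestion games with generic costs, the weakly stable equilibria of multiplicative learning are pure. We borrow their plan of combining a second-order condition with Sard's theorem; see also [7] on the instability of mixed equilibria. In our setting, strategies form a continuum, so finiteness of supports must be proved. Moreover, we perturb only $d$ parameters, and none at all for Gaussian electorates or log-concave electorates on the line.

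The regularized flow is an independent projection of a Langevin diffusion in the sense of Lacker [8], and hence a gradient flow for mean-field variational inference. Concentration of the optimizers of that problem on one mode is studied in [9]. Our convergence theorem adapts established tools: the Łojasiewicz–Simon method [10], applied to McKean–Vlasov equations in [11], comparison with a Gibbs response [12], and invariant cones for parabolic equations [13].

### B. Contributions

First, we show that the regularized flow always converges, generically to a second-order stable equilibrium (Theorem 2). Second, we show that for every electorate the small-noise limits of these equilibria have finitely many factions (Proposition 4). Third, and this is the main result, we show that for the electorates of Assumption 1 each party has a single faction, with variance of exact order $\varepsilon$ (Theorem 5). Finally, we identify the limit for two parties and a Gaussian electorate (Theorem 7).

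### C. Organization

Section II reviews the model without noise. Section III introduces the regularized model and states the main results. Section IV treats two parties, and Section V concludes. The proofs are in the appendix.

## II. The Satisficing Model

### A. The Model from [1], [2]

There are $n\ge2$ parties in $\mathbb R^d$, and the electorate is a probability measure $\rho$. Fix a tolerance $\sigma>0$ and let $s(x)=e^{-|x|^2/(2\sigma^2)}$. A voter at $x$ is satisfied with position $y_i$ with probability $s_i=s(x-y_i)$, independently across parties. The voter chooses uniformly among the satisfactory parties and abstains if there are none. As in [3], party $i$ receives the vote share

$$\tilde V_i(y)=\int s_i\int_0^1\prod_{k\ne i}(1-ts_k)\,dt\,d\rho(x).$$

For $n=2$ and $d=1$, this is the payoff of [1], [2]. The potential

$$P(y)=\int\!\!\int_0^1\frac{1-\prod_k(1-ts_k)}{t}\,dt\,d\rho(x)\tag{1}$$

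differs from $\tilde V_i$ by a function independent of $y_i$. It is smooth and bounded, with bounded derivatives of all orders.

A *pure Nash equilibrium* is a point $y$ at which each $y_i$ globally maximizes $\tilde V_i(\cdot,y_{-i})$. Let $\mathcal N$ be the set of pure Nash equilibria with $\nabla^2P(y)\preceq0$.

Now represent party $i$ by a probability measure $\mu_i\in\mathcal P_2(\mathbb R^d)$ with finite second moment. We write $W$ for the product 2-Wasserstein distance on profiles $\mu=(\mu_1,\dots,\mu_n)$, and $\mathbb E$ for expectation under $\mu_1\otimes\dots\otimes\mu_n$. Conditional expectations are defined everywhere, by integrating out the remaining variables. A candidate of party $j$ at $z$ receives

$$U_j[\mu](z)=\int s(x-z)w_j(x)\,d\rho(x),\qquad w_j=\int_0^1\prod_{k\ne j}(1-t\,s*\mu_k)\,dt\in[\tfrac1n,1].$$

Up to a constant, $U_j(z)=\mathbb E[P\mid y_j=z]$. After rescaling time, the Wasserstein gradient flow of [1] is

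$$\partial_t\mu_j=-\nabla\cdot(\mu_j\nabla U_j[\mu]).\tag{2}$$

### B. Theoretic Analysis

For two parties and a Gaussian electorate on the line, [1] proves convergence to two Dirac masses when the initial supports are close enough to a stable equilibrium of the point model. This conclusion does not extend to generic initial data.

**Proposition 1 (Factions without noise).** *Let $n=2$, $d=1$, and $\rho=N(0,\sigma_0^2)$, with $\sigma/\sigma_0$ small enough. On a nonempty open set of initial profiles, the solution of (2) satisfies $\inf_{t\ge0}\operatorname{Var}\mu_1(t)>0$.*

Here and below, $\operatorname{Var}$ denotes the trace of the covariance matrix.

## III. Model

### A. A Regularized Distributional Model

Let $\pi$ be the standard Gaussian measure and let $\varepsilon>0$. Each party now maximizes its votes minus $\varepsilon\,\mathrm{KL}(\mu_j|\pi)$. The resulting flow is

$$\partial_t\mu_j=-\nabla\cdot(\mu_j\nabla U_j[\mu])+\varepsilon\nabla\cdot(\nabla\mu_j+z\mu_j).\tag{3}$$

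Equivalently, candidates follow $dY_j=(\nabla U_j(Y_j)-\varepsilon Y_j)\,dt+\sqrt{2\varepsilon}\,dB_j$. Some confinement is needed because $e^{U_j/\varepsilon}$ is not Lebesgue integrable. The coefficients are Lipschitz in position and in $W$, so (3) has a unique solution, which depends continuously on the initial profile [14].

Define the free energy and the Gibbs response by

$$\mathcal F(\mu)=\mathbb EP-\varepsilon\sum_j\mathrm{KL}(\mu_j|\pi),\qquad \hat\mu_j\propto e^{U_j[\mu]/\varepsilon}\pi .$$

An *equilibrium* is a profile with $\mu=\hat\mu$. We call it *stable* if the second variation of $\mathcal F$ is nonpositive:

$$Q(h):=\sum_{i\ne j}\mathbb E[P\,h_i(y_i)h_j(y_j)]-\varepsilon\sum_j\mathbb E[h_j^2]\le0\tag{4}$$

for all mean-zero $h_j\in L^2(\mu_j)$. Throughout, "stable" refers only to this second-order condition. Neutral directions are allowed.

### B. Theoretic Analysis

We call a set of initial profiles *negligible* if it is small in both of the following senses.

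- It is meagre in $(\mathcal P_2(\mathbb R^d)^n,W)$.
- It almost surely does not contain the profile with $\pi$-densities $f+\sum_k\xi_kg_k$. Here $f\in L^2(\pi)^n$ is any profile of densities bounded below by some $c>0$. The $g_k$ are any mean-zero elements that span a dense subspace of the mean-zero part of $L^2(\pi)^n$ and satisfy $\sum_k\|g_k\|_\infty\le c$. The $\xi_k$ are independent and uniform on $[-1,1]$.

**Theorem 2 (Convergence).** *For every $\rho$ and every $\varepsilon>0$, each solution of (3) converges in $W$ to an equilibrium. Outside a negligible set of initial profiles, this equilibrium is stable.*

It remains to understand stable equilibria. Put $\tilde P(y)=P(y)-\frac\varepsilon2|y|^2$.

**Lemma 3 (Force balance).** *At a stable equilibrium, for every party $j$ and every $v\in\mathbb R^{nd}$,*

$$\mathbb E\Big[\big(\mathbb E[\partial_v\tilde P\mid y_j]\big)^2\Big]\le-\varepsilon\,\mathbb E[\partial_v^2\tilde P].\tag{5}$$

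At any equilibrium, the average force on each party vanishes. Lemma 3 says that at a stable equilibrium it nearly vanishes even after conditioning on the position of a rival's candidate.

For $i\neq j$, write $P_{ij}(y,z)=\mathbb E[P\mid y_i=y,\ y_j=z]$.

**Proposition 4 (Finitely many factions).** *Let $\rho$ be arbitrary, and let $\mu^m$ be stable equilibria at noise levels $\varepsilon_m\to0$. The sequence is precompact in $W$, and every limit point $\mu$ has the following properties.*

*(a) The support of $\mu_j$ is a finite subset of $\operatorname{argmax}U_j[\mu]$.*

*(b) For $i\ne j$ and $z,z'\in\operatorname{supp}\mu_j$, the function $P_{ij}(\cdot,z)-P_{ij}(\cdot,z')$ is constant on $\operatorname{supp}\mu_i$, and $\nabla_yP_{ij}(\cdot,z)$ vanishes there.*

*(c) $\mathbb E\nabla^2P\preceq0$.*

**Assumption 1 (Electorate).** One of the following holds.

- **(A)** $\rho$ is a nondegenerate Gaussian on $\mathbb R^d$.
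- **(B)** $d=1$ and $\rho$ has a log-concave density.
- **(C)** $\rho\propto e^{\theta\cdot x}\rho_0$. Here $\rho_0$ is any probability measure whose Laplace transform is finite on an open set $\Theta\subset\mathbb R^d$, and $\theta\in\Theta$ lies outside a Lebesgue-null set. This set depends only on $\rho_0,n,\sigma$ and is constructed in the proof.

Case (C) includes arbitrarily small reweightings of every compactly supported electorate, however many modes it has.

**Theorem 5 (Homogeneity).** *Let $n\ge2$, $d\ge1$, and $\sigma>0$, and let Assumption 1 hold. There are $\varepsilon_0,C>0$ and a function $\omega$ with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that for $0<\varepsilon\le\varepsilon_0$ every stable equilibrium satisfies*

$$\varepsilon/C\le\operatorname{Var}\mu_j\le C\varepsilon\quad\text{for all }j,\qquad \operatorname{dist}(\mathbb Ey,\mathcal N)\le\omega(\varepsilon).\tag{6}$$

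*Hence, for each such $\varepsilon$, every solution of (3) starting outside a negligible set converges to a profile satisfying (6).*

In words, parties that start with generic distributions, however broad or interleaved, end up nearly homogeneous. They settle near positions from which no party could gain by any unilateral move, large or small.

Some condition on the electorate is necessary.

**Proposition 6 (An exceptional electorate).** *For $n=2$ and $d=\sigma=1$, there is an electorate with three atoms that has stable equilibria with $\max_j\operatorname{Var}\mu_j/\varepsilon\to\infty$ as $\varepsilon\to0$.*

### C. Discussion

First, Theorem 5 justifies point parties as a long-run description. Their homogeneity is derived from competition, and their positions form a Nash equilibrium although candidates follow only local gradients.

Second, the order of limits matters. We let $t\to\infty$ before $\varepsilon\to0$, and Proposition 1 shows that the two limits do not commute. We give no bound on the time needed for factions to disappear.

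Third, the constants in (6) depend on $n,d,\sigma,\rho$. However, we do not assume that $\nabla^2P$ is nondegenerate. In cases (A) and (B), the theorem therefore holds at bifurcation values of $\sigma$ as well.

## IV. Results for Two Parties

Let $n=2$ and $\rho=N(0,\Sigma)$. Denote the eigenvalues of $\Sigma/\sigma^2$ by $\lambda_1\ge\dots\ge\lambda_d>0$, and set

$$a_k=\frac{1+\lambda_k}{1+2\lambda_k},\qquad \kappa=\frac{1+\lambda_1}{2}\prod_{k=1}^d\sqrt{a_k}.$$

**Theorem 7 (Consensus or polarization).** *If $\kappa\le1$, then $\mathcal N=\{(0,0)\}$. If $\kappa>1$, then $\mathcal N$ consists of the points $(y^*e,-y^*e)$, where $e$ is a unit eigenvector for the largest eigenvalue of $\Sigma$ and*

$$y^*=\sigma\sqrt{2a_1\ln\kappa}.$$

For $d=1$, these are the threshold $\sigma/\sigma_0\approx0.807$ and the positions found in [2]. With small noise, Theorems 5 and 7 thus extend the local prediction of [1] to generic initial data at every tolerance. In higher dimensions, they show that polarization occurs along a direction in which the public is most divided.

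## V. Conclusion

With small noise and generic initial data, competition for satisficing voters makes every party nearly homogeneous, for all electorates in Assumption 1. The lifetime of factions, the dependence of the constants on the number of parties, and log-concave electorates in higher dimensions without a tilt are not settled here.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. Let $f=s*\rho$. This function vanishes at infinity, and $f/n\le U_j\le f$. All derivatives of $U_j[\mu]$ are bounded uniformly in $\mu$. Differentiating $U_j$ gives

$$\int x\,s(x-z)w_j(x)\,d\rho(x)=zU_j(z)+\sigma^2\nabla U_j(z).\tag{7}$$

Thus a candidate at a critical point of $U_j$ sits at the mean of that candidate's voters.

### A. Proof of Theorem 2

In this proof, constants may depend on $\varepsilon$. We use three standard facts.

1. Along (3), $\mathcal F$ is locally absolutely continuous for $t>0$. Its derivative is $\mathcal D=\varepsilon^2\sum_j\int|\nabla\ln(\mu_j/\hat\mu_j)|^2d\mu_j$, and the speed of $\mu$ in $W$ is at most $\sqrt{\mathcal D}$ [8], [15].
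2. Measures whose density relative to $\pi$ is bounded above and away from zero satisfy the logarithmic Sobolev, Talagrand, and Poincaré inequalities [16]. So $\mathcal H:=\sum_j\mathrm{KL}(\mu_j|\hat\mu_j)$ satisfies $cW(\mu,\hat\mu)^2\le\mathcal H\le C\mathcal D$.
3. Let $A$ be positive and self-adjoint. A strong solution of $\|\dot\varphi+A\varphi\|\le C\|A^{1/2}\varphi\|$ that vanishes at the final time vanishes identically [17, Sec. III.6].

**Convergence.** On $X=C_b(\mathbb R^d)^n$, let $\Gamma(u)_j\propto e^{u_j/\varepsilon}\pi$ and define the analytic maps

$$M(u)=U[\Gamma(u)]-u,\qquad\mathcal G(u)=\mathcal F(\Gamma(u)).$$

We have $D\mathcal G(u)\phi=\varepsilon^{-1}\sum_j\operatorname{Cov}_{\Gamma(u)_j}(M(u)_j,\phi_j)$, so $\|D\mathcal G\|\le C\|M\|$.

The functions $\int s(x-\cdot)w(x)\,d\rho$ with $|w|\le C$ are equi-Lipschitz and dominated by $Cf$, so they form a precompact set in $C_b$. Hence $U$ has precompact range, and $DM(u)+I$ is a compact operator.

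Let $M(u^*)=0$. Choose a finite-rank operator $\Pi$ such that $DM(u^*)+\Pi$ is invertible, and let $\Psi$ be the local analytic inverse of $M+\Pi$. For $u$ near $u^*$, put $u'=\Psi(\Pi u)$. Since $u=\Psi(\Pi u+M(u))$, we have $\|u-u'\|\le C\|M(u)\|$. It follows that

$$\|M(u')\|\le C\|M(u)\|,\qquad|\mathcal G(u)-\mathcal G(u')|\le C\|M(u)\|^2.$$

Apply the finite-dimensional Łojasiewicz gradient inequality to $\mathcal G\circ\Psi$ on the range of $\Pi$. With the last two bounds, it gives $\gamma\in(0,\frac12]$ such that

$$|\mathcal G(u)-\mathcal G(u^*)|^{1-\gamma}\le C\|M(u)\|\quad\text{near }u^*.\tag{8}$$

For $u=U[\mu]$ we have $\Gamma(u)=\hat\mu$. Multilinearity of $\mathbb EP$ and Pinsker's inequality give

$$\|M(u)\|\le C\sqrt{\mathcal H},\qquad\mathcal G(u)-\mathcal F(\mu)=\varepsilon\mathcal H+O(\|\mu-\hat\mu\|_{TV}^2)=O(\mathcal H).\tag{9}$$

Since $\mathcal F\le\sup P$, there are times $t_k\to\infty$ along which $\mathcal D\to0$ and $U[\mu(t_k)]$ converges to some $u^*$. By (9) and Fact 2, $\mu^*=\Gamma(u^*)$ is an equilibrium, $\mu(t_k)\to\mu^*$, and $\mathcal F(\mu(t))\uparrow\mathcal F(\mu^*)$.

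If this value is attained in finite time, the solution is constant afterwards. Otherwise, (8) and (9) give

$$-\frac d{dt}\big(\mathcal F(\mu^*)-\mathcal F(\mu(t))\big)^\gamma\ge c\sqrt{\mathcal D}$$

while $\mu(t)$ lies in a fixed $W$-ball around $\mu^*$. The length traveled from time $t_k$ until the first exit from this ball therefore tends to zero as $k\to\infty$. So for large $k$ there is no exit, and $\mu(t)\to\mu^*$.

**Generic stability.** Let $\mu^*$ be an equilibrium that is not stable. Let $H$ be the mean-zero subspace of $\prod_jL^2(\mu_j^*)$, with norm $\|\cdot\|$. This norm is equivalent to that of $L^2(\pi)^n$. Writing $\mu_j=(1+h_j)\mu_j^*$, equation (3) becomes

$$\dot h=\nabla^*\big(-\varepsilon\nabla h+J(h)\big),\qquad J(h)_j=(1+h_j)\nabla\big(U_j[\mu]-U_j[\mu^*]\big),$$

where $\nabla^*$ is the adjoint of $\nabla$. The map $J$ is a continuous polynomial from $H$ to square-integrable vector fields. For probability densities, $\|J(h)\|\le C(1+\|h\|)$. Hence their solutions remain in $H$, and the time-$t$ maps are $C^1$ near them [13, Ch. 3].

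We have $DJ(0)=\nabla K$, where $(Kg)_i$ is the mean-zero part of $\sum_{j\ne i}\int P_{ij}(\cdot,z)g_j(z)\,d\mu_j^*$. The operator $K$ is compact and self-adjoint, and $Q(g)=\langle g,(K-\varepsilon)g\rangle$. For small $\eta>0$, the open cone

$$\mathcal C=\{g:Q(g)>\eta\|g\|^2\}$$

is nonempty. For small $r>0$ and $m\in\mathbb N$, consider the $W$-closed set

$$\mathcal B_m=\{\mu(0):W(\mu(t),\mu^*)\le r\text{ for all }t\ge m\}.$$

The constants below do not depend on $\eta$ or $r$.

*Step 1: Solutions from $\mathcal B_m\cap H$ become small in $H$.* For $t\ge m$ we have $\|J(h)\|\le Cr(1+\|h\|)$. For small $r$, the energy estimate and the Poincaré inequality give $\frac d{dt}\|h\|^2\le-c\|h\|^2+Cr^2$. Thus $\|h(t)\|\le Cr$ for $t\ge t_1$, where $t_1$ is uniform on bounded subsets of $\mathcal B_m\cap H$.

*Step 2: The difference $g$ of two such solutions satisfies $g(t_1)\notin\mathcal C$.* Put $\psi=(K-\varepsilon)g$. For $t\ge t_1$,

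$$\dot g=\nabla^*(\nabla\psi+e),\qquad\|e\|\le Cr\|g\|,\qquad\|\nabla g\|\le C(\|g\|+\|\nabla\psi\|).$$

The operator $K-\varepsilon$ has finitely many positive eigenvalues, so $Q(g)\le C\|\psi\|^2\le C\|\nabla\psi\|^2$. In $\mathcal C$, this gives $\|g\|\le C\eta^{-1/2}\|\nabla\psi\|$. If $r$ is small relative to $\sqrt\eta$, then in $\mathcal C$

$$\frac d{dt}Q(g)=2\langle\nabla\psi,\nabla\psi+e\rangle\ge\|\nabla\psi\|^2,\qquad\eta\frac d{dt}\|g\|^2\le C\sqrt\eta\,\|\nabla\psi\|^2 .$$

Fix $\eta$ with $C\sqrt\eta<1$, and then fix $r$. If $g(t_1)\in\mathcal C$, then $g$ stays in $\mathcal C$ and $Q(g)$ grows exponentially. This contradicts Step 1.

*Step 3: $\mathcal B_m$ is negligible.* Let $h^0\in\mathcal B_m\cap H$. Choose $t_1$ for the unit ball around $h^0$, and let $\Phi$ be the time-$t_1$ map. In reversed time, the adjoint of the linearized equation is

$$\dot\varphi+\varepsilon\nabla^*\nabla\varphi=DJ(h)^*\nabla\varphi .$$

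Its solutions are strong for positive times, so Fact 3 shows that $D\Phi(h^0)^*$ is injective. Hence $D\Phi(h^0)$ has dense range, and every dense subspace of $H$ contains some $g^0$ with $D\Phi(h^0)g^0\in\mathcal C$. By continuity of $D\Phi$ and Step 2, within a small ball around $h^0$ every line parallel to $g^0$ meets $\mathcal B_m$ at most once.

Profiles whose $\pi$-densities are bounded above and away from zero are $W$-dense. Perturbing them in bounded directions $g^0$ shows that $\mathcal B_m$ has empty interior. For the random profile, take $g^0$ corresponding to a finite combination of the $g_k$. Fubini's theorem shows that the part of $\mathcal B_m$ in the small ball has probability zero, and countably many such balls cover $\mathcal B_m\cap H$.

Finally, by separability, countably many $W$-balls of radius $r(\mu^*)/2$ cover the equilibria that are not stable. A solution converging to such an equilibrium starts in one of the countably many corresponding sets $\mathcal B_m$. ∎

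### B. Proof of Lemma 3

Write $Q(\cdot,\cdot)$ for the bilinear form of (4). Replacing $P$ by $\tilde P$ does not change it. Identify $\mu_i$ with its Lebesgue density and set $k_i=-v_i\cdot\nabla\ln\mu_i$. Integration by parts and the equilibrium equation give

$$\mathbb E[\phi k_i]=\mathbb E[v_i\cdot\nabla_i\phi],\qquad-\varepsilon k_i=\mathbb E[v_i\cdot\nabla_i\tilde P\mid y_i].$$

Consequently $\mathbb E\partial_v\tilde P=0$, and

$$Q(k,h)=\sum_j\mathbb E[\partial_v\tilde P\,h_j],\qquad Q(k)=\mathbb E[\partial_v^2\tilde P].$$

Let $h$ have the single nonzero component $h_j=\mathbb E[\partial_v\tilde P\mid y_j]$. Then $Q(k,h)=\mathbb Eh_j^2$ and $Q(h)=-\varepsilon\mathbb Eh_j^2$. The inequality $Q(k+h/\varepsilon)\le0$ is (5). ∎

### C. Proof of Proposition 4

From now on, constants do not depend on $\varepsilon\le1$.

**Compactness.** The maximizers of $U_j$ lie in a fixed compact set, and $U_j$ is uniformly Lipschitz. Bounding the Gibbs normalization from below on a small ball around a maximizer gives, for every $\delta>0$,

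$$\int_{\{U_j\le\max U_j-\delta\}}(1+|z|^2)\,d\mu_j\le C_\delta e^{-\delta/(2\varepsilon)}.\tag{10}$$

For $\delta=\max f/(2n)$, the complement of this region lies in a fixed compact set. This proves precompactness in $W$. Along a convergent subsequence, $U_j[\mu^m]\to U_j[\mu]$ uniformly. So $\operatorname{supp}\mu_j$ lies in the compact set $\operatorname{argmax}U_j[\mu]$. Passing to the limit in (5), divided by $\varepsilon$, gives (c).

**Proof of (b).** At a stable equilibrium, (4) restricted to two components implies

$$|\mathbb E[Ph_ih_j]|\le\varepsilon\|h_i\|_{L^2(\mu_i)}\|h_j\|_{L^2(\mu_j)}.$$

Take $h_i,h_j$ to be fixed bounded continuous functions minus their means. In the limit, $P_{ij}$ is orthogonal to all such products. On the product of the supports it is therefore a function of $y$ plus a function of $z$, which is the first claim.

Next, integration by parts gives

$$\mathbb E|\nabla\ln\mu_i|^2=-\mathbb E\Delta\ln\mu_i\le C/\varepsilon.\tag{11}$$

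For a smooth compactly supported vector field $\xi$, take $h_i=-\nabla\cdot(\xi\mu_i)/\mu_i$. By (11), $|\mathbb E[\xi(y_i)\cdot\nabla_iP\,h_j]|\le C\sqrt\varepsilon$. In the limit, for each $y\in\operatorname{supp}\mu_i$, the vector $\nabla_yP_{ij}(y,z)$ does not depend on $z\in\operatorname{supp}\mu_j$. It thus equals its average $\nabla U_i(y)=0$.

**Finiteness.** Fix $i\ne j$ and a point of $\operatorname{supp}\mu_i$, and translate that point to the origin. Let $E$ be the linear span of $\operatorname{supp}\rho$. By (7), $\operatorname{supp}\mu_j\subset E$. By (1), the only term of $P_{ij}$ that involves both variables is

$$-\int s(x-y)s(x-z)w_{ij}\,d\rho,\qquad w_{ij}=\int_0^1t\prod_{k\ne i,j}(1-t\,s*\mu_k)\,dt>0.$$

On $E$, define $L(z)=\int e^{x\cdot z/\sigma^2}s(x)^2w_{ij}\,d\rho$. Its Hessian is positive definite, so $\nabla L$ is an analytic diffeomorphism onto an open subset of $E$. By (b) at $y=0$, there is a vector $b$ such that

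$$s(z)\nabla L(z)=b\qquad\text{for all }z\in\operatorname{supp}\mu_j.$$

If $b=0$, the support is a single point. Otherwise, it lies on the analytic curve $\zeta(t)=(\nabla L)^{-1}(tb)$, defined on the open set $O=\{t:tb\in\nabla L(E)\}$.

Suppose that the support is infinite. It is compact, so the corresponding parameters accumulate at some $t_0\in O$. By analyticity,

$$t\,s(\zeta(t))=1,\qquad U_j(\zeta(t))=\max U_j$$

on the whole component $I$ of $O$ containing $t_0$. The second identity shows that $\zeta(I)$ is bounded, and the first then shows that $I$ is bounded. At an endpoint $t_1$ of $I$, any limit point $z_1$ of $\zeta$ satisfies $\nabla L(z_1)=t_1b$. Hence $t_1\in O$, a contradiction. ∎

### D. Proof of Theorem 5

Let $\mu$ be a limit as in Proposition 4, and put $G_j(z)=\mathbb E[\nabla P\mid y_j=z]\in\mathbb R^{nd}$. By (a) and (b), $G_j$ vanishes on $\operatorname{supp}\mu_j$.

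**Claim.** *For each $j$, exactly one maximizer $y_j^\circ$ of $U_j$ satisfies $G_j(y_j^\circ)=0$, and $DG_j(y_j^\circ)$ is injective. In particular, $\mu_j=\delta_{y_j^\circ}$.*

**Cases (A) and (B).** The distributional gradient $\nabla\rho$ is a finite measure. Translating all parties is equivalent to translating the electorate in the opposite direction. So, by (1), the sum of the $n$ blocks of $G_j(z)$ is a constant plus

$$R_j(z)=\int s(x-z)w_j(x)\,d(\nabla\rho)(x).$$

We show that $r_j=R_j/U_j$ is injective and has an invertible derivative. Put $k_z(x)=e^{x\cdot z/\sigma^2}s(x)w_j(x)>0$, so that $r_j(z)=\int k_z\,d(\nabla\rho)\big/\int k_z\,d\rho$.

In case (A), write $\rho=N(\bar x,\Sigma)$. Then $r_j(z)=-\Sigma^{-1}(m(z)-\bar x)$, where $m(z)$ is the mean of the probability measure proportional to $k_z\rho$. The matrix $\sigma^2Dm(z)$ is the covariance of that measure, so it is positive definite. Hence $m$ is strictly monotone, and both properties follow.

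In case (B), fix $z$ and let $\nu=\rho'-r_j(z)\rho$. Then $\int k_z\,d\nu=0$. Also $\nu\ne0$, since no exponential is integrable on $\mathbb R$. So $\nu$ takes both signs. It is a positive function times the derivative of the log-concave function $e^{-r_j(z)x}\rho(x)$. Hence there is $x_0$ with $\nu\ge0$ on $(-\infty,x_0)$ and $\nu\le0$ on $(x_0,\infty)$. Therefore

$$\sigma^2r_j'(z)\int k_z\,d\rho=\int(x-x_0)k_z\,d\nu<0,$$

and again both properties follow.

On the set of maximizers of $U_j$ where $G_j=0$, both $R_j$ and $U_j$ are constant. This set is therefore a single point. At that point $DR_j=U_jDr_j$ is invertible, so $DG_j$ is injective.

**Case (C).** We may use the unnormalized electorate $e^{\theta\cdot x}\rho_0$, since (a), (b), and the Claim are unchanged when $P$ is multiplied by a positive constant.

For a smooth real function $\Delta(p,\theta)$, with $p$ in a finite-dimensional manifold, call $\theta$ *exceptional* if for some $p$

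$$\Delta=0,\qquad D_p\Delta=0,\qquad\nabla_\theta\Delta\ne0.$$

Such a $\theta$ is a critical value of the projection $(p,\theta)\mapsto\theta$ on the hypersurface $\{\Delta=0,\ \nabla_\theta\Delta\ne0\}$. By Sard's theorem, the exceptional values form a null set. We discard them for the following countable family of functions.

- $\Delta=U_j(z)-U_j(z')$. Here $p$ consists of $z$, $z'$, and the atoms and positive weights of finitely supported probability measures $\mu_i$, $i\ne j$. There is one such function for each $j$ and each choice of the numbers of atoms.
- $\Delta'=v\cdot\nabla_jP(y)$, with $p=(y,v)\in\mathbb R^{nd}\times\mathbb R^d$.

Suppose that $z\ne z'$ lie in $\operatorname{supp}\mu_j$. By (a), the other parties are finitely supported, $\Delta=0$, and the derivatives of $\Delta$ in $z$ and $z'$ vanish. For each $i\ne j$,

$$\Delta=\int\big(P_{ij}(y,z)-P_{ij}(y,z')\big)\,d\mu_i(y).$$

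So, by (b), the derivatives in the weights and atoms of $\mu_i$ vanish too. But (7) gives

$$\nabla_\theta\Delta=(z-z')\max U_j\ne0,$$

which makes $\theta$ exceptional. Hence every $\mu_j$ is a Dirac mass $\delta_{y_j^\circ}$.

If another maximizer $z'$ satisfied $G_j(z')=0$, then $\nabla P$ would vanish at both $y^\circ$ and $(z',y^\circ_{-j})$. The same function $\Delta$ would again make $\theta$ exceptional.

Finally, suppose that $DG_j(y_j^\circ)v=0$ with $v\ne0$. At $p=(y^\circ,v)$ we have $\Delta'=0$ and $D_p\Delta'=0$. Since $\nabla U_j=0$ and $\nabla^2U_jv=0$ at $y_j^\circ$, identity (7) gives $\nabla_\theta\Delta'=U_j(y_j^\circ)v\ne0$. This is excluded as well, and the Claim is proved.

**The estimates.** By the Claim and Proposition 4, every limit is a profile of Dirac masses at a point of $\mathcal N$. Compactness then gives the function $\omega$.

If the upper bound in (6) failed, there would be a convergent sequence of stable equilibria with $\varepsilon_m\to0$ and $\operatorname{Var}\mu_j^m/\varepsilon_m\to\infty$. The corresponding functions $G_j^m$ converge uniformly to $G_j$, together with their first derivatives. Lemma 3 and the bounded second moments give

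$$\int|G_j^m|^2\,d\mu_j^m\le C\varepsilon_m.\tag{12}$$

By the Claim, there is an open ball $B$ around $y_j^\circ$ on which $|G_j^m(z)-G_j^m(z')|\ge c|z-z'|$ for large $m$. There is also $\delta>0$ such that the set $\{U_j\ge\max U_j-2\delta\}\setminus B$ is compact and $|G_j|\ge2\delta$ on it. Using (12) on this set and (10) on the rest of $B^c$, we obtain $\int_{B^c}(1+|z|^2)\,d\mu_j^m\le C\varepsilon_m$. Using (12) once more on $B\times B$,

$$\operatorname{Var}\mu_j^m=\frac12\iint|z-z'|^2\,d\mu_j^m\,d\mu_j^m\le C\varepsilon_m,$$

a contradiction.

For the lower bound, integration by parts gives $d=-\mathbb E[(y_j-\mathbb Ey_j)\cdot\nabla\ln\mu_j]$. Now apply the Cauchy–Schwarz inequality and (11). The last assertion of the theorem follows from Theorem 2. ∎

### E. Proof of Proposition 6

Up to normalization, take $\rho=2\delta_0+m\delta_\ell+\frac12\delta_{-\ell'}$, with $m\in[0.9,1.1]$, $\ell'\in[\ell-1,\ell+1]$, and $\ell$ large.

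As $\ell\to\infty$, each party interacts with at most one atom, up to errors that vanish in $C^2$. Thus $P$ has a unique nondegenerate local maximum near $(0,0)$, with value $P_a=3+o(1)$. By symmetry, it has the form $(y_a,y_a)$. There is also a unique nondegenerate local maximum $(y_b,z_b)$ near $(0,\ell)$, with value $P_b=2+m+o(1)$. These two points and $(z_b,y_b)$ are the only candidates for the global maximum.

Put $A=m\ell s(\ell)$ and $A'=\frac12\ell's(\ell')$. The first-order condition for party 1 is

$$\int(x-y)s(x-y)\big(1-\tfrac12s(x-z)\big)\,d\rho=0.$$

It shows first that $\ell y_a,\ell y_b\to0$, and then that

$$y_a=A-A'+o(A+A'),\qquad y_b=\tfrac14A-\tfrac12A'+o(A+A').$$

Hence $y_a-y_b$ is negative at $\ell'=\ell-1$ and positive at $\ell'=\ell+1$. Likewise, $P_b-P_a$ has opposite signs at the two extreme values of $m$. Both quantities are continuous in $(m,\ell')$, so the Poincaré–Miranda theorem gives parameters with $y_a=y_b$ and $P_a=P_b$. Fix these parameters.

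A global maximizer of $\mathcal F$ exists, because sublevel sets of relative entropy are weakly compact. It is a stable equilibrium, and it satisfies $\mathbb EP\to\max P$ as $\varepsilon\to0$. Suppose that both variances are $O(\varepsilon)$ along some sequence. After passing to a subsequence, $\mathbb Ey$ tends to one of the three maximizers of $P$. The identity $\mathbb E\nabla\tilde P=0$ gives $\nabla P(\mathbb Ey)=O(\varepsilon)$. By nondegeneracy, $\mathbb Ey$ is within $O(\varepsilon)$ of that maximizer.

So one party, say party 1, has mean $y_a+O(\varepsilon)$. Taylor expansion gives $U_2=P(y_a,\cdot)+\text{const}+O(\varepsilon)$ uniformly. The function $P(y_a,\cdot)$ has exactly two global maximizers, both nondegenerate. By Laplace's method, $\mu_2$ has mass bounded away from zero near each of them. This contradicts $\operatorname{Var}\mu_2=O(\varepsilon)$. ∎

### F. Proof of Theorem 7

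The statement concerns only $P$, so we may take $\sigma=1$ and $\Sigma$ diagonal. Put $b_k=1-a_k$ and $c_k=1/(1+\lambda_k)$. Gaussian integration gives $P(y,z)=f(y)+f(z)-\frac12g(y,z)$, where

$$f(y)=f(0)e^{-\frac12\sum c_ky_k^2},\qquad g(y,z)=f(0)\Big(\prod_k\sqrt{a_k}\Big)e^{-\sum(a_k(y_k^2+z_k^2)/2-b_ky_kz_k)}.$$

Let $(y,z)\in\mathcal N$, and set $\alpha=2f(y)/g(y,z)$ and $\beta=2f(z)/g(y,z)$. Both are at least $2$. Reflecting one coordinate of $y$ cannot help party 1, so $y_kz_k\le0$ for all $k$. The first-order conditions are

$$z_k=-\tau(\alpha,\lambda_k)y_k,\qquad y_k=-\tau(\beta,\lambda_k)z_k,\qquad\tau(\alpha,\lambda)=\frac{\alpha-1}\lambda+\frac\alpha{1+\lambda}-1.$$

If $(y_k,z_k)\ne0$, both values of $\tau$ are positive and their product is $1$. Both decrease strictly in $\lambda$, so all such $k$ share one eigenvalue $\lambda$.

Suppose that $(y,z)\ne0$, and let $a,b,c$ be the coefficients for this eigenvalue. After exchanging the parties if necessary, $z=-ty$ with $0<t\le1$, and

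$$\alpha=(a+bt)/c\le1+\lambda,\qquad\beta=(a+b/t)/c.$$

We show that $t=1$. If $t<1$, then

$$\tfrac12c|y|^2(1-t^2)=\ln\frac\beta\alpha\ge1-\frac\alpha\beta=\frac{b(1-t^2)}{at+b}\ge b(1-t^2),$$

so $c|y|^2\ge2b$. Since $a-c=cb\lambda$, the formulas for $f$ and $g$ give

$$1+\lambda\ge\alpha\ge2a^{-1/2}e^{(a-c)|y|^2/2}\ge2a^{-1/2}e^{b^2\lambda}.$$

This is false for $\lambda\le1$, because the right side exceeds $2$. For $\lambda>1$, we have $a\le2/3$ and $b^2\lambda\ge(\lambda-1)/4$. The right side is then at least

$$\sqrt{6e}\,e^{(\lambda-3)/4}\ge\frac{\sqrt{6e}}4(1+\lambda)>1+\lambda,$$

which is again a contradiction. Thus $z=-y$ and $\alpha=\beta=1+\lambda$.

Whether or not $(y,z)=0$, consider a coordinate with $y_k=z_k=0$. The second derivative of $P$ in the direction $(e_k,-e_k)$ is $g(y,z)(1-c_k\alpha)$, so $\alpha\ge1+\lambda_k$. At the origin, this forces $\kappa\le1$. At a nonzero point, it forces $\lambda=\lambda_1$. The equation $\alpha=1+\lambda_1$ then reads $e^{|y|^2/(2a_1)}=\kappa$, so $\kappa>1$ and $|y|=y^*$.

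Finally, $P(0,0)\ge\frac32f(0)$, whereas the upper limit of $P$ at infinity is at most $f(0)$. So $P$ attains its maximum, and $\mathcal N$ is nonempty. By orthogonal symmetry in the top eigenspace, $\mathcal N$ contains all the listed points. ∎

### G. Proof of Proposition 1

Keep the preceding notation, with $d=\sigma=1$ and $\lambda$ large. The maximizers of $P$ are $\pm(y^*,-y^*)$. Put $g^*=g(y^*,-y^*)=2cf(y^*)$. Since $f(2y^*)\le f(y^*)$,

$$\partial_1P(-2y^*,-y^*)\le y^*g^*\Big[1-\tfrac12(2a-b)e^{(1-5a/2+2b)(y^*)^2}\Big].$$

As $\lambda\to\infty$, we have $a,b\to\frac12$ and $y^*\to\infty$, so the right side is eventually negative. Fix such a $\lambda$.

Along (2), $\mathbb EP$ is nondecreasing. If $\mathbb EP>\max P-\eta$ with $\eta$ small, then $\mu_1\otimes\mu_2$ is concentrated near the two maximizers. Being a product measure, it is concentrated near just one of them. By continuity in time, it stays near the same one, say $(y^*,-y^*)$. Thus $U_1'(-2y^*)<0$ at all times, and no candidate of party 1 can leave $(-\infty,-2y^*)$.

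The initial profiles that satisfy these conditions and have $\mu_1((-\infty,-2y^*))>0$ form a nonempty open set. For each of them, party 1 keeps this mass to the left of $-2y^*$ and most of its mass near $y^*$. Its variance is therefore bounded away from zero. ∎
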